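# On the Worst-Case Network-Wide Gain of Memory-Assisted Source Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sardari, Beirami and Fekri showed that in a connected Erdős–Rényi network with $N$ nodes and logarithmic degree, randomly placed memory units begin to reduce the total traffic when their number passes $N^{1/g}$. Here $g>1$ is the gain of memory-assisted compression on one link. We determine how far this result extends to arbitrary networks. For $N^\alpha$ optimally placed memories, with traffic averaged over all sources and destinations, we find the exact asymptotic worst-case gain over connected graphs whose average distance tends to infinity. It is an explicit step function of $\alpha$. If the placement may depend on the source, the threshold is $\sqrt N$ for every $g$. If one placement must serve all sources, the threshold is $N^{1-1/K}$ for an explicit integer $K=K(g)$, and it always exceeds $N^{1/g}$. Networks of maximum degree three attain both bounds.

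## I. Introduction

Much of the traffic that a server sends is statistically similar to what it has sent before. A router that remembers the earlier traffic can decode a shorter description of a new packet, so the flow from the server to that router shrinks by a factor $g$. The effect on the whole network depends on how many such memory units there are and where they sit.

Sardari, Beirami and Fekri [1] studied this effect in Erdős–Rényi (ER) graphs with edge probability $c\log N/N$, $c>1$. With $N^\alpha$ random memories, they found no network-wide gain for $\alpha<1/g$, and a gain of
$$\frac{1}{1/g+1-\alpha}\tag{1}$$
for $\alpha>1/g$. Their later work treats random power-law graphs and the line [2], [3]. Each analysis depends on its topology, which leaves some basic questions. Do polynomially fewer than $N$ memories help in every network? Can the threshold $N^{1/g}$ be kept if the placement is optimized? What gain can be promised above the threshold?

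This paper answers these questions for connected networks whose average distance tends to infinity, with the gain averaged over sources as in [2]. Put $\rho=2/(g+1)$ and $k=\lfloor 1/(1-\alpha)\rfloor$. The largest asymptotic gain that $N^\alpha$ memories can guarantee is exactly
$$\max\Big\{1,\ \frac{gT}{g-1+T}\Big\},\qquad
T=\begin{cases}2-\rho^{\lfloor k/2\rfloor}-\rho^{\lceil k/2\rceil}&\text{if one placement serves all sources,}\\ 2-\rho^{k-1}&\text{if the placement is chosen for the source.}\end{cases}$$

For example, take $g=1.25$, the value simulated in [1]. The ER threshold is $N^{4/5}$, while the worst-case threshold for a common placement is $N^{11/12}$. We also show that the uniformly random placement of [1] misses the optimal worst-case threshold by at most one step in the sequence of exponents $\frac12,\frac23,\frac34,\dots$. To our knowledge, neither the worst-case gain nor the worst-case thresholds were known.

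Sec. II recalls the coding model and discusses related problems. Sec. III defines the two deployment problems. Sec. IV states and proves the results, and Sec. V gives numerical values.

## II. Memory-Assisted Source Coding and Related Problems

We use the model of [1], [2]. A source $S$ and a memory unit $\mu$ have both seen earlier output of $S$. A unit of flow from $S$ to $\mu$ therefore costs $1/g$ per hop. The memory decodes the flow and forwards it to a client $D$ at cost $1$ per hop. We treat $g>1$ as a fixed constant and assume that memorization is complete.

A packet may leave its shortest path to reach a memory, so the problem resembles routing through landmarks. Thorup and Zwick [4] choose landmarks so that, for each node $z$, few nodes are closer to $z$ than to every landmark. We use a version without logarithmic loss, which follows from a theorem of Jiang, Munagala and Wang [5]. Distance oracles of stretch below two [6]–[8] repeatedly expand landmark-free balls from both ends of a path. Either the expansions meet, or a landmark is near the path. We borrow this dichotomy. Our problem differs in that expansions which meet save nothing, so meeting must be made rare. Moreover, the affordable detour depends on the position along the path.

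One of our extremal networks is a weighted and folded butterfly. The other uses the approximate-midpoint construction of Alon, Moitra and Sudakov [9], which was inspired by work of Fox and Loh. Kosowski, Uznański and Viennot [10] used midpoints in a layered graph, one coordinate at a time, to bound exact hub labelings, and reduced the degree to three with trees and paths. We follow these ideas. The additional requirement here is that wrong turns cost a prescribed constant fraction of the route.

## III. Shared and Dedicated Memory Deployment in Networks

Let $G=(V,E)$ be a connected undirected graph with $N$ nodes and hop distance $d$. Its average distance is $\bar d=N^{-2}\sum_{u,v}d(u,v)$. For a nonempty set $A$ of memories, the effective distance from $S$ to $D$ is
$$\hat d_A(S,D)=\min\Big\{d(S,D),\ \min_{\mu\in A}\Big(\frac{d(S,\mu)}{g}+d(\mu,D)\Big)\Big\}.$$

A *placement* assigns to each source $S$ a set $A_S$ of at most $M$ nodes. Its network-wide gain is
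$$\mathcal G=\frac{\sum_{S,D}d(S,D)}{\sum_{S,D}\hat d_{A_S}(S,D)}.$$
We compare two problems.

- **Shared deployment.** All the sets $A_S$ are equal. This is the setting of [2], and it includes the random placement of [1]. The largest gain is denoted by $\mathcal G^{\rm s}$.
- **Dedicated deployment.** The sets $A_S$ are unrestricted. Equivalently, a single server sits at a random node, and the memories are placed once its position is known. The largest gain is denoted by $\mathcal G^{\rm d}$.

In the complete graph, a memory helps only the traffic addressed to it, so $o(N)$ memories give no asymptotic gain. We exclude such cases by assuming $\bar d\to\infty$, which holds for the ER graphs of [1].

## IV. Worst-Case Gain of Memory Deployment

**Definition 1.** Let
$$\rho=\frac{2}{g+1},\qquad \kappa=1-\rho=\frac{g-1}{g+1},\qquad \Phi(T)=\max\Big\{1,\frac{gT}{g-1+T}\Big\}.$$
For an integer $k\ge1$, let
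$$T_k^{\rm s}=2-\rho^{\lfloor k/2\rfloor}-\rho^{\lceil k/2\rceil},\qquad T_k^{\rm d}=2-\rho^{k-1}.$$
Let $K=K(g)$ be the least $k$ with $T_k^{\rm s}>1$.

**Theorem 1.** *Fix $g>1$ and $0<\alpha<1$. Let $M=\lfloor N^\alpha\rfloor$ and $k=\lfloor 1/(1-\alpha)\rfloor$. The following hold for each $\star\in\{{\rm s},{\rm d}\}$.*

*(a) Every sequence of connected graphs with $\bar d\to\infty$ has $\mathcal G^\star\ge\Phi(T_k^\star)-o(1)$.*

*(b) Let $L=L(N)\to\infty$ with $L=N^{o(1)}$. There are connected graphs on $N$ nodes, for all large $N$, with $\bar d\sim L$ and $\mathcal G^\star\to\Phi(T_k^\star)$. If $L/\log N\to\infty$, they can be chosen with maximum degree three.*

Since $\Phi(T)>1$ exactly when $T>1$, the thresholds follow.

**Corollary 1.** *An asymptotic gain above $1$ is guaranteed on all connected graphs with $\bar d\to\infty$ if and only if $\alpha\ge1/2$ for dedicated deployment, and if and only if $\alpha\ge1-1/K$ for shared deployment.*

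Bernoulli's inequality gives $T_k^{\rm s}\le k\kappa$. Hence $K>1/\kappa$ and $1-1/K>\rho>1/g$. Thus the ER threshold fails for shared deployment in general networks for every $g$. By taking $L=\log N/\log\log N$, it fails even among networks with the same average distance as the ER graph.

Random placement has a guarantee of the same form. For $k\ge2$, let
$$T_k^{\rm u}=\max\{2-\rho^a-(1+\kappa)^{-b}:\ a,b\ge1\text{ integers},\ a+b=k\}.$$

**Theorem 2.** *Let $k\ge2$ and $1-1/k<\alpha<1$. In every sequence of connected graphs with $\bar d\to\infty$, a uniformly random shared set of $\lfloor N^\alpha\rfloor$ memories has gain at least $\Phi(T_k^{\rm u})-o(1)$ with probability $1-o(1)$. Moreover, $T_{K+1}^{\rm u}>1$.*

*Sketch of the proofs:* If a pair of nodes saves little, its shortest path is covered by a few memory-free balls with geometrically varying radii. For a suitable placement, few pairs are linked by so short a chain of balls. This gives Theorem 1(a) and Theorem 2. For Theorem 1(b), we build networks whose edge lengths follow the same geometric progression. The full proofs follow.

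### A. Achievability

Define the *residual length* $e_A(u,v)$ by
$$\hat d_A(u,v)=\frac{d(u,v)}{g}+\Big(1-\frac1g\Big)e_A(u,v).$$
Then $0\le e_A(u,v)\le d(u,v)$, and enlarging $A$ cannot increase $e_A$. For a placement, put $\bar e=N^{-2}\sum_{u,v}e_{A_u}(u,v)$. Since $1/\mathcal G=1/g+(1-1/g)\bar e/\bar d$,
$$T\bar e\le(1+o(1))\bar d\quad\Longrightarrow\quad \mathcal G\ge\Phi(T)-o(1).\tag{2}$$

**Lemma 1.** *If $p$ lies on a shortest path between $u$ and $v$, then*
$$e_A(u,v)\le d(p,v)+d(p,A)/\kappa.$$

*Proof:* Route through a memory nearest to $p$, at distance $r=d(p,A)$. The cost is at most
$$\frac{d(u,p)+r}{g}+r+d(p,v)=\frac{d(u,v)}g+\Big(1-\frac1g\Big)\Big(d(p,v)+\frac r\kappa\Big).\qquad∎$$

Let $h\ge1$ be an integer, let $U\subseteq V$, and let $\pi:V\to U$ satisfy $d(x,\pi x)\le2h$ for all $x$. Put $c=7h/\kappa$. For $x,z\in U$, write $x\to z$ if $d(x,z)<d(x,A)$. Write $x\to^a z$ if a chain of $a$ such arrows within $U$ leads from $x$ to $z$. Nodes may repeat in a chain.

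**Lemma 2.** *Let $p$ lie on a shortest path between $u$ and $v$. Let $e=e_A(u,v)$, and let $a\ge1$ be an integer.*

*(i) If $d(p,v)<(1-\rho^a)e-c$, then $\pi v\to^a\pi p$.*

*(ii) If $d(p,v)<(1-(1+\kappa)^{-a})e-c$, then $\pi p\to^a\pi v$.*

*Proof:* Put $\theta=\rho$ in (i) and $\theta=1/(1+\kappa)$ in (ii). Then $\tau=d(p,v)/(1-\theta^a)$ satisfies $\tau<e-c$. For $0\le i\le a$, let $r_i=(1-\theta^i)\tau$, and let $p_i$ be the node of the path at distance $\lfloor r_i\rfloor$ from $v$. Thus $p_0=v$ and $p_a=p$.

For $i<a$ we have $r_{i+1}-r_i=\kappa(\tau-r_j)$, where $j=i$ in (i) and $j=i+1$ in (ii). Hence
$$d(\pi p_i,\pi p_{i+1})\le\kappa(\tau-r_j)+1+4h.$$
By Lemma 1,
$$d(\pi p_j,A)\ge\kappa(e-r_j)-2h>\kappa(\tau-r_j)+5h.$$
So $\pi p_i\to\pi p_{i+1}$ in (i), and $\pi p_{i+1}\to\pi p_i$ in (ii). ∎

To apply the lemma at both ends of a path, we use the following observation. If $0\le X,Y\le d(u,v)$ and $X+Y>d(u,v)+2c+1$, then some node $p$ on a shortest path satisfies
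$$d(p,v)<X-c\quad\text{and}\quad d(p,u)<Y-c.\tag{3}$$
Indeed, the open interval $(d(u,v)-Y+c,\ X-c)$ lies in $[0,d(u,v)]$ and has length greater than one.

A few distant pairs may carry much of the traffic, so we weight the nodes. Let $\bar d(u)=N^{-1}\sum_v d(u,v)$, and let $\lambda(u)=\bar d(u)/(N\bar d)$, which is a probability distribution. The triangle inequality gives $d(u,v)\le\bar d(u)+\bar d(v)$ and $\bar d\le2\bar d(u)$. Therefore $d(u,v)\le4\bar d(u)\bar d(v)/\bar d$, and every set $\mathcal B$ of ordered pairs satisfies
$$\frac1{N^2}\sum_{(u,v)\in\mathcal B}d(u,v)\le4\bar d\cdot(\lambda\times\lambda)(\mathcal B).\tag{4}$$

The memories are chosen by the following result. It is Theorem 1 of [5] for facility-location preferences and deviating committees of size one.

**Proposition 1** ([5])**.** *Let $\nu$ be a probability distribution with rational masses on a finite metric space, and let $M'\ge1$ be an integer. There is a nonempty set $A$ of at most $M'$ points such that $\nu\{x:d(x,z)<d(x,A)\}\le32/M'$ for every point $z$.*

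**Lemma 3.** *Assume the setting of Theorem 1(a), with $k\ge2$. Let $h=\lceil\sqrt{\bar d}\,\rceil$ and $M'=\lfloor M/2\rfloor$. One can choose $U$, $\pi$ and $A$, with $|A|\le M'$, so that $m=|U|$ and $Q=64m/M'$ satisfy $Q^k/m\to0$ and*
$$\lambda\{v:\pi v\to^a z\}\le Q^a/m\qquad\text{for all }z\in U,\ a\ge1.\tag{5}$$

*Proof:* Let $U$ be a maximal set of nodes with pairwise distances greater than $2h$. Let $\pi$ send each node to a nearest member of $U$. The balls of radius $h$ around the members of $U$ are disjoint, and each has at least $h$ nodes because $G$ is connected. Thus $m\le N/h$. Since $\alpha k\ge k-1$,
$$Q^k/m=64^km^{k-1}/M'^k=O(h^{1-k})\to0.$$

Apply Proposition 1 to the equal mixture of the uniform distribution on $U$ and the image of $\lambda$ under $\pi$. Each set $I(z)=\{x\in U:x\to z\}$ then satisfies $|I(z)|\le Q$ and $\lambda(\pi^{-1}I(z))\le Q/m$. The set $\{x:x\to^a z\}$ is a union of at most $Q^{a-1}$ such sets, which proves (5). ∎

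*Proof of Theorem 1(a):* For $k=1$ the claim is just $\mathcal G^\star\ge1$. Let $k\ge2$, and take $U,\pi,A$ from Lemma 3. Note that $c=o(\bar d)$.

*Shared deployment.* Use $A$ for every source. Put $a=\lceil k/2\rceil$ and $b=\lfloor k/2\rfloor$. Call $(u,v)$ bad if some $z\in U$ has $\pi v\to^a z$ and $\pi u\to^b z$. By (5), the bad pairs have $\lambda\times\lambda$ measure at most $m(Q^a/m)(Q^b/m)=o(1)$.

Every other pair satisfies
$$(1-\rho^a)e_A(u,v)+(1-\rho^b)e_A(v,u)\le d(u,v)+2c+1.$$
Otherwise (3) gives a node $p$, and Lemma 2(i), applied to $(u,v)$ and to $(v,u)$, shows that the pair is bad with $z=\pi p$. For a bad pair, the left side is at most $2d(u,v)$. Averaging over ordered pairs and using (4) gives $T_k^{\rm s}\bar e\le(1+o(1))\bar d$. Now apply (2).

*Dedicated deployment.* Let $R(v)=\{z\in U:\pi v\to^{k-1}z\}$. Call $v$ good if $|R(v)|\le M'$. By (5), $\sum_v\lambda(v)|R(v)|\le Q^{k-1}$. The nodes that are not good therefore have $\lambda$ measure at most $Q^{k-1}/M'=Q^k/(64m)=o(1)$. Put $A_v=A\cup R(v)$ if $v$ is good, and $A_v=A$ otherwise.

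Let $v$ be good, let $u$ be arbitrary, and put $X=(1-\rho^{k-1})e_A(u,v)$. We claim that
$$X+e_{A_v}(v,u)\le d(u,v)+2c+1.\tag{6}$$
This is clear if $X\le c$. Otherwise choose $p$ on a shortest path with $X-c-1\le d(p,v)<X-c$. Lemma 2(i) gives $\pi p\in A_v$. By Lemma 1, $e_{A_v}(v,u)\le d(p,u)+2h/\kappa$, and (6) follows.

If $v$ is not good, the left side of (6) is at most $2d(u,v)$. Average over ordered pairs, using (4) and $e_{A_u}\le e_A$. This gives $T_k^{\rm d}\bar e\le(1+o(1))\bar d$, and (2) applies. ∎

*Proof of Theorem 2:* Take $U=V$, $h=1$, and $\pi$ the identity. Put $M=\lfloor N^\alpha\rfloor$ and $Q=\lceil2(N/M)\ln N\rceil$, so that $Q^k=o(N)$. The random set $A$ misses the $Q$ nodes nearest to a given node with probability at most $(1-Q/N)^M\le N^{-2}$, where ties are broken in advance. With probability at least $1-1/N$ it misses none of these sets. Assume this event.

Every node then has fewer than $Q$ outgoing arrows. Also $d(v,A)\le2\bar d(v)$ for all $v$, because at least $N/2\ge Q$ nodes lie within that distance of $v$.

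Let $a,b$ attain $T_k^{\rm u}$. By (3) and both parts of Lemma 2,
$$(1-\rho^a)e_A(u,v)+\big(1-(1+\kappa)^{-b}\big)e_A(v,u)\le d(u,v)+2c+1$$
unless $v\to^k u$. Each $v$ has at most $Q^k$ exceptional nodes $u$. For these, Lemma 1 with $p=v$ bounds the left side by $2\bar d(v)/\kappa+d(u,v)$. Thus
$$T_k^{\rm u}\bar e\le\bar d+2c+1+\frac{2Q^k\bar d}{\kappa N},$$
and (2) gives the stated gain.

For the last assertion, note that $K\ge2$, and put $a=\lceil K/2\rceil$ and $b=\lfloor K/2\rfloor$. It suffices to show $(1-\rho^a)(1+\kappa)^{b+1}>1$. From $T_K^{\rm s}>1$ we have $1-\rho^a>\max\{1/2,\rho^b\}$. If $(b+1)\kappa\ge1$, then $(1+\kappa)^{b+1}\ge2$ and we are done. Otherwise $b\kappa<1-\kappa$, and
$$\rho^b(1+\kappa)^{b+1}=(1-\kappa^2)^b(1+\kappa)\ge(1-\kappa+\kappa^2)(1+\kappa)=1+\kappa^3.\qquad∎$$

### B. From Weighted Graphs to Networks

We turn to Theorem 1(b), with $M$, $k$ and $L$ as in its statement. We describe both examples as weighted graphs and convert them to networks by one lemma.

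**Definition 2.** A *skeleton* is a sequence $W=W_N$ of connected multigraphs with $o(N/L)$ edges and bounded diameter, whose edge lengths come from a fixed finite set of positive numbers. It has a set $\Omega$ of *terminal* vertices and a set of *typical* pairs in $\Omega^2$. The typical pairs make up a fraction $1-o(1)$ of $\Omega^2$, and each is at distance exactly $1$. Given $T>0$, a vertex $z$ *helps* a typical pair $(s,t)$ if
$$d_W(s,z)/g+d_W(z,t)<1/\Phi(T).$$

**Lemma 4.** *A skeleton yields connected graphs on $N$ nodes with $\bar d\sim L$, of maximum degree three if $L/\log N\to\infty$, that have the following properties.*

*(i) If each vertex $z$ helps $o(|\Omega|^2/M)$ pairs, uniformly in $z$, then $\mathcal G^{\rm s}\le\Phi(T)+o(1)$.*

*(ii) If each vertex $z$ helps $o(|\Omega|/M)$ pairs with a given source $s$, uniformly in $z$ and $s$, then $\mathcal G^{\rm d}\le\Phi(T)+o(1)$.*

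*Proof:* Replace each vertex $z$ by a *site* of $2\deg(z)$ nodes. Replace each edge of length $\ell$ by a path of $\lceil\ell L\rceil$ hops between the corresponding sites. This uses $o(N)$ nodes. Call the remaining nodes *users*, and add them as evenly as possible to the terminal sites. Since $|\Omega|=o(N)$, each terminal receives $(1+o(1))N/|\Omega|$ users.

If $L/\log N\to\infty$, connect each site as a balanced binary tree and attach its paths to distinct leaves. Otherwise, connect each site as a star. In both cases the sites have diameter $o(L)$. The network has diameter $O(L)$, and the users of a typical pair of terminals are at distance $(1+o(1))L$. Hence $\bar d\sim L$.

Regard the edges of $W$ as segments. Map each site to its vertex and each path linearly onto its segment. This map $\phi$ satisfies $d(x,y)\ge L\,d_W(\phi x,\phi y)$. Along a segment, the distance to a fixed vertex is the minimum of two affine functions. So $d_W(s,\cdot)/g+d_W(\cdot,t)$ is concave on each segment, and is smallest at an endpoint.

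Given a memory set $A$, let $Z(A)$ consist of the endpoints of one segment containing $\phi\mu$, for each $\mu\in A$. Then $|Z(A)|\le2M$. Suppose $S,D$ are users of a typical pair that no vertex of $Z(A_S)$ helps. Every route through $A_S$ then costs at least $L/\Phi(T)$, and so does the direct route. Under either hypothesis, for any placement of the corresponding kind, this covers all but $o(N^2)$ pairs $(S,D)$. The bounds follow. ∎

Both examples use the following test. For a typical pair $(s,t)$ and a vertex $z$, write $d_1=d_W(s,z)$ and $d_2=d_W(z,t)$. Then $z$ does not help the pair if there are $\ell,\xi\ge0$ with
$$d_1+d_2\ge1+2\ell,\qquad d_2\ge\xi+\ell,\qquad \xi+\ell/\kappa\ge1/T.\tag{7}$$
Indeed, these conditions give
$$\frac{d_1}g+d_2=\frac{d_1+d_2}{g}+\Big(1-\frac1g\Big)d_2\ge\frac1g+\Big(1-\frac1g\Big)\Big(\xi+\frac\ell\kappa\Big)\ge\frac1{\Phi(T)}.$$

Since $\alpha<k/(k+1)$, we may fix $\beta$ with $\alpha/k<\beta<1/(k+1)$.

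### C. The Extremal Network for Shared Deployment

Let $T=T_k^{\rm s}$ and $q=\lceil N^\beta\rceil$. The butterfly $B$ has vertices $(i,w)$, with level $0\le i\le k$ and word $w\in\{1,\dots,q\}^k$. An edge of *stage* $j$ joins $(j-1,w)$ to $(j,w')$ whenever $w$ and $w'$ agree outside coordinate $j$. Give this edge the length
$$\ell_j=\kappa\rho^{\min\{j-1,\,k-j\}}/T.$$
Put $H_i=\ell_1+\dots+\ell_i$. The definition of $T$ gives $H_k=1$. We also have
$$1-H_j+\ell_j/\kappa\ge1/T\qquad(1\le j\le k).\tag{8}$$
For $j\ge(k+1)/2$ this is an equality, because $1-H_j=(1-\rho^{k-j})/T$. For smaller $j$ it follows from $\ell_j=\ell_{k+1-j}$ and $H_j\le H_{k+1-j}$.

Write $w^*$ for the word $w$ reversed. The involution $\iota(i,w)=(k-i,w^*)$ preserves edges and their lengths. Form $W$ by identifying each vertex $x$ with $\iota x$, keeping all edges. Walks in $W$ lift to $B$, so
$$d_W([x],[y])=\min\{d_B(x,y),\ d_B(x,\iota y)\}.$$

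The terminals are the classes $[(0,s)]$, which we denote by $s$. Call $(s,t)$ typical if $s_k\ne t_k$. For such a pair, any path in $B$ from $(0,s)$ to $(0,t)$ reaches level $k$, and so has length at least $2$. The distance from $(0,s)$ to $(k,t^*)$ is $1$, and is attained by the path through
$$P_i(s,t)=\big(i,\ (t_1^*,\dots,t_i^*,s_{i+1},\dots,s_k)\big),\qquad 0\le i\le k.$$
The graph $W$ has $kq^{k+1}=o(N/L)$ edges and bounded diameter, so it is a skeleton.

**Lemma 5.** *Only the vertices $[P_i(s,t)]$, $0\le i\le k$, can help a typical pair $(s,t)$.*

*Proof:* Let $z$ be any other vertex. In particular $z\ne t$, so $d_2\ge\ell_1=\ell_k$. For $k=1$ this gives $d_2\ge1$, which suffices. Let $k\ge2$. Choose a representative $x=(i,w)$ of $z$ with $d_B((0,s),x)=d_1$. Then $d_2$ is the distance in $B$ from $x$ to either $(0,t)$ or $(k,t^*)$.

In the first case, $d_1+d_2\ge2\ge1+2\ell_k$. By (8), the test (7) holds with $\ell=\ell_k$ and $\xi=0$.

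In the second case, $d_1\ge H_i$ and $d_2\ge1-H_i$. Since $x\ne P_i(s,t)$, one of the following occurs.

- Some $j>i$ has $w_j\ne s_j$. A path from $(0,s)$ to $x$ must use stage $j$, so it visits level $i+1$. Thus $d_1\ge H_i+2\ell_{i+1}$. Take $\ell=\ell_{i+1}$ and $\xi=1-H_{i+1}$.
- Some $j\le i$ has $w_j\ne t_j^*$. A path from $x$ to $(k,t^*)$ must use stage $j$, so it visits level $i-1$. Thus $d_2\ge1-H_i+2\ell_i$. Take $\ell=\ell_i$ and $\xi=1-H_i$.

Either way, (7) holds by (8). ∎

*Proof of Theorem 1(b), shared deployment:* The equation $P_i(s,t)=(i,w)$ fixes $k$ of the $2k$ coordinates of $(s,t)$. Each vertex of $W$ has at most two representatives, so it helps at most $2q^k$ pairs. Since $|\Omega|=q^k$ and $M=o(q^k)$, Lemma 4(i) applies. Part (a) gives the matching lower bound. ∎

### D. The Extremal Network for Dedicated Deployment

In the butterfly, the routes from one source stay bundled for most of their length, and a dedicated placement can exploit this. We now need routes that separate early and cannot be merged cheaply. The tool is the following form of the construction in [9, Sec. 2.1], whose short proof we include.

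Fix an integer $C$ and let $n\to\infty$. Let $\mathcal X=\{1,\dots,C\}^n$ and $\mathcal Y=\{2,\dots,2C\}^n$. Let $\gamma$ be the mean of the squared Euclidean distance $\|x-x'\|^2$ over $\mathcal X^2$. Form a bipartite graph in which $x\in\mathcal X$ is adjacent to $y\in\mathcal Y$ when $\|2x-y\|^2\le\gamma+n$. Call $(x,x')$ *regular* if $\big|\|x-x'\|^2-\gamma\big|\le n$.

**Lemma 6** (after [9])**.** *This bipartite graph is connected and has diameter $O(C)$. A fraction $1-o(1)$ of the pairs in $\mathcal X^2$ are regular, and each regular pair has a common neighbor. Given $x$ and $y$, at most $9^n$ regular pairs $(x,x')$ have $y$ as a common neighbor.*

*Proof:* If $\|x-x'\|^2\le\gamma+n$, then $x+x'$ is a common neighbor. This covers the regular pairs, and also the pairs that differ by at most one in each coordinate. Each $y$ is adjacent to $\lfloor y/2\rfloor$, so the diameter bound follows. The variance of $\|x-x'\|^2$ is at most $nC^4$. By Chebyshev's inequality, the fraction of irregular pairs is at most $C^4/n$.

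If $y$ is a common neighbor of a regular pair, the parallelogram law gives
$$4\|x+x'-y\|^2=2\|2x-y\|^2+2\|2x'-y\|^2-4\|x-x'\|^2\le8n.$$
The number of integer vectors of squared norm at most $2n$ is at most $2^{2n}\big(\sum_{i\in\mathbb Z}2^{-i^2}\big)^n\le9^n$. ∎

Choose $C$ so large that $k\beta\log(C/9)/\log(2C)>\alpha$, and put $n=\lfloor\beta\log N/\log(2C)\rfloor$. Then
$$(2C)^{n(k+1)}=o(N/L),\qquad M\,9^{nk}=o(C^{nk}).\tag{9}$$

Let $T=T_k^{\rm d}$. The vertices of the new graph $W$ are the pairs $(i,w)$ with $0\le i\le k-1$ and $w\in\mathcal Y^i\times\mathcal X^{k-i}$. There are two kinds of edges.

- For $1\le j<k$, an edge of *stage* $j$ joins $(j-1,w)$ to $(j,w')$ if the words agree outside coordinate $j$ and $w_j$ is adjacent to $w'_j$. Its length is $\ell_j=\kappa\rho^{j-1}/T$.
- A *top* edge joins two vertices of level $k-1$ whose words differ only in coordinate $k$. Its length is $\ell_{\rm top}=\rho^{k-1}/T$.

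Now $H_i=\ell_1+\dots+\ell_i=(1-\rho^i)/T$, and therefore
$$2H_{k-1}+\ell_{\rm top}=1,\qquad H_{k-1}+\ell_{\rm top}=1/T,\qquad H_{j-1}+\ell_j/\kappa=1/T.\tag{10}$$

The terminals are the $C^{nk}$ vertices of level $0$. Call $(s,t)$ typical if $s_k\ne t_k$ and $(s_j,t_j)$ is regular for every $j<k$. A path between such terminals must use a top edge, so its length is at least $1$. Equality is attained by climbing through common neighbors, crossing one top edge, and descending.

Every vertex can descend to a terminal. To change coordinate $j$ of a terminal, climb to level $j-1$, use $O(C)$ edges of stage $j$ (or one top edge if $j=k$), and undo the climb. Hence $W$ is connected and has bounded diameter. It has at most $k(2C)^{n(k+1)}$ edges, so by (9) it is a skeleton.

**Lemma 7.** *If $z=(i,w)$ helps a typical pair $(s,t)$, then $w_j=t_j$ for all $j>i$, and $w_j$ is a common neighbor of $s_j$ and $t_j$ for all $j\le i$.*

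*Proof:* Fix shortest paths from $s$ to $z$ and from $z$ to $t$. We show that each way for the conclusion to fail gives (7). The last condition of (7) always comes from (10).

If $w_k\ne t_k$, the second path uses a top edge and then descends to level $0$. Thus $d_2\ge1/T$. Since $d_1+d_2\ge1$, take $\ell=0$ and $\xi=1/T$.

Now assume $w_k=t_k$, so that $w_k\ne s_k$. The first path uses a top edge, at least one edge of each stage $j\le i$, and at least two edges of each higher stage. The second path uses at least one edge of each stage $j\le i$. These edges alone give $d_1\ge1-H_i$ and $d_2\ge H_i$.

If $w_j\ne t_j$ for some $i<j<k$, the second path visits level $i+1$. Thus $d_2\ge H_i+2\ell_{i+1}$. Take $\ell=\ell_{i+1}$ and $\xi=H_i$.

Finally, suppose that $w_j$ is not a common neighbor of $s_j$ and $t_j$ for some $j\le i$. Each path uses an odd number of edges of stage $j$, and no other edge changes coordinate $j$. One of the paths therefore uses at least three such edges, so $d_1+d_2\ge1+2\ell_j$. Also $d_2\ge H_i\ge H_{j-1}+\ell_j$. Take $\ell=\ell_j$ and $\xi=H_{j-1}$. ∎

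*Proof of Theorem 1(b), dedicated deployment:* By Lemmas 6 and 7, a vertex helps at most $9^{n(k-1)}$ pairs with a given source. By (9), this is $o(|\Omega|/M)$. Lemma 4(ii) gives the upper bound, and part (a) matches it. ∎

## V. Numerical Results

Table I evaluates Theorem 1 next to the ER formula (1). The entries are limits as $N\to\infty$, and do not describe any fixed network size.

**Table I.** Asymptotic gain with $N^\alpha$ memories.

| $g$ | $\alpha$ | ER, random placement [1] | Worst case, shared | Worst case, dedicated |
|---|---|---|---|---|
| 1.25 | 0.50 | 1 | 1 | 1.020 |
| 1.25 | 0.90 | 1.111 | 1 | 1.086 |
| 1.25 | 0.95 | 1.176 | 1.059 | 1.104 |
| 3 | 0.50 | 1.200 | 1 | 1.286 |
| 3 | 0.80 | 1.875 | 1.345 | 1.476 |
| 3 | 0.90 | 2.308 | 1.476 | 1.499 |

The shared threshold exponent $1-1/K$ equals $1/2$ for $g>3$, $2/3$ for $\sqrt5<g\le3$, and $3/4$ for $2\sqrt2-1<g\le\sqrt5$. As $\alpha\to1$, both worst-case gains tend to $2g/(g+1)$. This is the gain computed in [2] for the case in which every shortest path contains a memory.

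For $g=1.25$ we have $K=12$. By Theorems 1 and 2, the worst-case threshold exponent of uniformly random placement then lies between $11/12$ and $12/13$. In general it lies between $1-1/K$ and $1-1/(K+1)$, and its exact value remains open.

## References

[1] M. Sardari, A. Beirami and F. Fekri, "On the network-wide gain of memory-assisted source coding," *IEEE Information Theory Workshop*, 2011. arXiv:1108.4152.

[2] M. Sardari, A. Beirami and F. Fekri, "Memory-assisted universal compression of network flows," *IEEE INFOCOM*, 2012. arXiv:1203.6864.

[3] A. Beirami, M. Sardari and F. Fekri, "Packet-level network compression: Realization and scaling of the network-wide benefits," arXiv:1411.6359.

[4] M. Thorup and U. Zwick, "Compact routing schemes," *ACM SPAA*, 2001.

[5] Z. Jiang, K. Munagala and K. Wang, "Approximately stable committee selection," *ACM STOC*, 2020. arXiv:1910.14008.

[6] R. Agarwal and P. B. Godfrey, "Distance oracles for stretch less than 2," *ACM-SIAM SODA*, 2013.

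[7] D. Bilò, S. Chechik, K. Choudhary, S. Cohen, T. Friedrich and M. Schirneck, "Improved distance (sensitivity) oracles with subquadratic space," arXiv:2408.10014.

[8] A. Kadria and L. Roditty, "New approximate distance oracles and their applications," arXiv:2509.00890.

[9] N. Alon, A. Moitra and B. Sudakov, "Nearly complete graphs decomposable into large induced matchings and their applications," *ACM STOC*, 2012. arXiv:1111.0253.

[10] A. Kosowski, P. Uznański and L. Viennot, "Hardness of exact distance queries in sparse graphs through hub labeling," *ACM PODC*, 2019. arXiv:1902.07055.
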